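# Community Detection in Node Popularity Models: A Tight Statistical–Computational Gap from NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational estimators for the Two-Way Node Popularity Model (TNPM) on an $m\times n$ bipartite network, $m\le n$, are known to be consistent when the edge density exceeds roughly $1/m$. In bipartite block models without node popularity, efficient algorithms cluster the rows at the much lower density $1/\sqrt{mn}$. We determine whether this remains possible in the TNPM. We consider two row communities and a slowly growing number of column communities, with density $p$ and popularity separation $\tau$. Under an explicit identifiability condition, and up to arbitrarily small powers of $m$, the statistical threshold for the row labels is $p\tau=1/\sqrt{mn}$. A polynomial-time algorithm is consistent above $p\tau=1/m$. At every exponent strictly between the two, a polynomial-time estimator can beat random guessing uniformly over the model if and only if $\mathrm{NP}=\mathrm{RP}$. The computational threshold is thus located without any average-case conjecture or restriction on the type of algorithm. The proof constructs node popularity models whose labels encode an NP witness, but whose networks can be simulated without knowing it.

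## 1 Introduction

Much of the statistical theory of community detection concerns the stochastic block model (Holland et al., 1983) and its degree-corrected version (Karrer and Newman, 2011). Sengupta and Chen (2018) gave each node a separate popularity with respect to each community. Jing et al. (2024) carried this idea to bipartite networks through the Two-Way Node Popularity Model (TNPM).

Karki, Huang and Zhao (2025) developed variational inference for the Poisson TNPM. They found a separation condition that identifies the labels: two popularity vectors must remain distinct even if one is cut into pieces and each piece is rescaled. Under this condition, the global maximizer of their objective is consistent when $\min(m,n)\,p\to\infty$, up to a logarithmic factor. Here $m$ and $n$ are the numbers of rows and columns and $p$ is the edge density. Their guarantee does not come with a running time.

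Bipartite networks are often very unbalanced. When $m\ll n$, this density condition asks the columns to have large degrees, even if only the rows are to be clustered. In ordinary bipartite block models that is unnecessary: polynomial-time methods cluster the rows down to $p\approx1/\sqrt{mn}$, which is the statistical limit (Feldman et al., 2015; Florescu and Perkins, 2016; Ndaoud et al., 2022). One might therefore expect a better algorithm to gain the factor $\sqrt{n/m}$ in the TNPM too.

We show that this factor can be gained statistically, but not computationally unless $\mathrm{NP}=\mathrm{RP}$. Let $\tau$ be the normalized separation constant of Karki et al. Allow $m^\delta$ column communities, with $\delta$ arbitrarily small, and assume that second moments identify the row labels. Theorem 4 gives the following phase diagram for $m\le n$, at the level of exponents.

| Signal | Recovery of two row communities |
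|---|---|
| $p\tau\gg 1/m$ | Consistent in polynomial time |
| $1/\sqrt{mn}\ll p\tau\ll 1/m$ | Statistically possible, but beating random guessing is NP-hard |
| $p\tau\ll1/\sqrt{mn}$ | No estimator beats random guessing |

Under the randomized exponential time hypothesis, the gap is already present when $1/\tau$ and the number of column communities are polylogarithmic. The density scale found by Karki et al. is then the limit for every efficient method.

The main difficulty is the middle row. A reduction from an NP-hard problem has to generate a network whose communities reveal a solution that the reduction does not know. It must do so in a model where the same communities are easy to find at a higher density. We arrange the popularity parameters so that the first $r$ moments of a column's mean vector depend on the NP instance but not on its solution. For a large constant $r$, the network reveals nothing beyond these moments when $p\tau\ll1/m$. The second moments already determine the instance, and hence its unique solution.

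We close with further related work. Dreveton et al. (2025) study optimal error rates in the undirected popularity model. Cai et al. (2021), Braun and Tyagi (2022) and Qing (2026) analyze Gram-matrix methods for bipartite block models. The published evidence known to us for computational gaps in block models rests on planted clique and similar conjectures (Hajek et al., 2015), or on restricted classes such as low-degree polynomials. Wein (2025) surveys this evidence and discusses the lack of tools for deriving such gaps from NP-hardness.

The closest results based on worst-case assumptions are those of Zhang et al. (2014), for sparse regression with a specially chosen design, and Blanc et al. (2025), for PAC learning of specially constructed concept classes. Like the latter, we use a simulation that is valid only when data are scarce. Montanari (2015) observed that reducing data to moments can make an easy estimation problem hard. In our setting the sparsity of the network performs that reduction.

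## 2 Model

The rows have labels $z\in[K]^m$ and the columns have labels $w\in[L]^n$. Write $\mathcal A_k=\{i:z_i=k\}$ and $\mathcal B_l=\{j:w_j=l\}$. The entries of the adjacency matrix are independent, with
$$
A_{ij}\sim\mathrm{Poisson}(P_{ij}),\qquad P_{ij}=p\,\theta_{iw_j}\lambda_{jz_i},\qquad \theta_{il},\lambda_{jk}\in[1/2,2],\quad 0<p\le1 .
$$
The labels and popularities are unknown fixed parameters, as in the conditional analysis of Karki et al. The matrix $P$ has rank at most $KL$.

The loss $M(\hat z)$ is the fraction of misclassified rows, minimized over permutations of the labels. When $K=2$ we represent labelings by vectors $s\in\{\pm1\}^m$. The true vector $s^*$ has $s_i^*=1$ exactly when $z_i=1$, and
$$
M(s)=\tfrac12\big(1-|\langle s,s^*\rangle|/m\big).
$$
Random guessing has loss tending to $1/2$. We call $s$ *balanced* if each sign occurs at least $m/4$ times.

Estimators may be randomized. They are given $p,K,L$ and the constants $\tau,\gamma\in(0,1]$ that appear in the conditions of Section 4. We write $\|\cdot\|$ for the Euclidean or operator norm and $\circ$ for the entrywise product. Unless stated otherwise, $C$ is an absolute constant that may change between occurrences.

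## 3 Estimation Procedures

### 3.1 A polynomial-time algorithm

If two rows share a community, the entrywise ratio of their means takes at most $L$ values. This suggests comparing rows of a matrix $X$ through
$$
D_X(i,i')^2=\min_{c_1,\dots,c_L\in[1/4,4]}\ \sum_{j=1}^n\min_{l\le L}\,(X_{ij}-c_lX_{i'j})^2 .
$$
An index $j$ with $X_{i'j}\ne0$ is best assigned to the constant nearest to $X_{ij}/X_{i'j}$, and the other indices contribute a fixed amount. An optimal assignment therefore cuts the sorted ratios into at most $L$ intervals. The best constant on an interval is a weighted mean clipped to $[1/4,4]$. Dynamic programming thus computes $D_X(i,i')$ in $O(Ln^2)$ operations.

**Algorithm 1 (ratio clustering).**

1. Compute a best rank-$KL$ approximation $\hat P$ of $A$.
2. For $k=1,\dots,K$, draw a pivot $i'$ uniformly from the unlabeled rows, if any remain. Give label $k$ to each unlabeled row $i$ with $D_{\hat P}(i,i')\le p\sqrt{\tau n}/4$.
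3. Label the remaining rows arbitrarily.

### 3.2 An estimator based on second moments

Let $K=2$ and $\mu=\gamma^3\tau$. Define the normalized Gram matrix, the normalized expected degrees and a population criterion by
$$
G=\frac{PP^\top}{mnp^2},\qquad d=\frac{P\mathbf 1}{np},\qquad R(s)=\frac{\mu}{m}\,(d\circ s)^\top(G+\mu I)^{-1}(d\circ s).
$$
Thus $R(s)$ is small when $d\circ s$ is close to the leading eigenspaces of $G$. Davis et al. (2021) use a related quadratic criterion for Gaussian mixtures.

To estimate $R$, assign each edge to one of two networks $A^{(1)},A^{(2)}$ by a fair coin. These networks are independent and Poisson with mean $P/2$. Put
$$
\hat G=\frac{2\big(A^{(1)}A^{(2)\top}+A^{(2)}A^{(1)\top}\big)}{mnp^2},\qquad \hat d=\frac{A\mathbf 1}{np},
$$
and define $\hat R$ by substituting them for $G$ and $d$. Let
$$
\hat{\mathcal S}=\{s\text{ balanced}:\hat R(s)\le68\gamma^3\},
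$$
with $\hat{\mathcal S}=\varnothing$ if $\hat G+\mu I$ is not positive definite. The *Gram estimator* is any element of $\hat{\mathcal S}$, or an arbitrary vector if the set is empty. For rational $p,\tau,\gamma$, computing it is an NP search problem.

## 4 Identifiability, Consistency and Hardness

We use the following conditions.

**(A1)** $|\mathcal A_k|\ge m/(2K)$ and $|\mathcal B_l|\ge n/(2L)$ for all $k,l$.

**(A2)** For all $k$, all $l_1\ne l_2$ and all $c_1,\dots,c_K\in[1/16,16]$,
$$
\sum_{i\in\mathcal A_k}\min_{k'\le K}(\theta_{il_1}-c_{k'}\theta_{il_2})^2\ge\tau|\mathcal A_k| .
$$
For all $l$, all $k_1\ne k_2$ and all $c_1,\dots,c_L\in[1/16,16]$,
$$
\sum_{j\in\mathcal B_l}\min_{l'\le L}(\lambda_{jk_1}-c_{l'}\lambda_{jk_2})^2\ge\tau|\mathcal B_l| .
$$

**(A3)** $K=2$, and every balanced $s$ with $M(s)\ge\gamma$ has $R(s)\ge\gamma^2$.

*Remark 1.* Condition (A2) is the inequality in Condition (C3) of Karki et al., with $\eta_{\min}=\sqrt p/2$, $\eta_{\max}=2\sqrt p$ and separation constant $p\tau$. The truncation in their metric is inactive on this range. Equally spaced constants $c_{l'}$ show that (A2) forces $\tau\le C/L^2$, so $\tau$ must decrease when $L$ grows.

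Our first result shows that their separation condition suffices for efficient recovery. It requires no eigenvalue gap and no lower bound on the rank of $P$.

**Theorem 1.** Under (A1) and (A2), for any $K$ and $L$, Algorithm 1 satisfies
$$
\mathbb E\,M(\hat z)\le \frac{CK^3L\log(m+n)}{\min(m,n)\,p\tau}.
$$

Transposing $A$ gives the corresponding result for the columns. To go below this density we use (A3), which the next proposition explains.

**Proposition 1.** Let $K=2$ and assume (A1).

(a) Under (A2), $R(s^*)\le16\gamma^3$.

(b) Write $\theta_i=(\theta_{i1},\dots,\theta_{iL})^\top$. Suppose that for each $k$ and each $S\subseteq\mathcal A_k$ with $|S|\ge|\mathcal A_k|/2$,
$$
\sum_{i\in S}\theta_i\theta_i^\top\succeq\kappa\sum_{i\in\mathcal A_k}\theta_i\theta_i^\top .
$$
Then (A3) holds for every $\tau$ and every $\gamma\le\kappa/16$.

By (a), the true labels always make $R$ small. Condition (A3) says that no substantially different labeling does. The hypothesis in (b) is a quantitative analogue of the general position assumption of Jing et al. (2024). It is only a sufficient condition, and we do not impose it below.

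**Theorem 2.** Let $K=2$, $2\le m\le n$ and $\gamma\le1/300$. Assume (A1), (A2) and
$$
\sqrt{mn}\,p\tau\ge CL\gamma^{-4}\log^2n
$$
for a sufficiently large $C$. With probability at least $1-2\gamma-C/n$, the set $\hat{\mathcal S}$ contains $s^*$ and all its elements satisfy $R(s)<\gamma^2$. If (A3) also holds, the Gram estimator has $\mathbb E\,M\le3\gamma+C/n$.

In particular, $\hat{\mathcal S}$ is a valid confidence set without (A3). On models satisfying (A3) it is small, so the data themselves certify the labels.

Let $\mathcal P(m,n,p,\tau,\gamma)$ be the class of models with $K=2$ and $1\le L\le1/\gamma$ that satisfy (A1)–(A3). We now embed a combinatorial problem in this class.

**Definition 1.** An $H\times J$ integer matrix $B$ is a *sign system* if

- every row has $\ell_1$-norm at most $3$;
- the unit vectors $e_1,\dots,e_J$ occur among the rows;
- the multiset of rows is invariant under negation.

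A *solution* is a vector $x\in\{\pm1\}^J$ with $Bx\in\{\pm1\}^H$. The system is *rigid* if it has exactly two solutions, $x$ and $-x$. When $H$ divides $m$, we write $\tilde B$ for the $m\times J$ matrix that repeats each row $m/H$ times.

**Theorem 3 (simulation without the solution).** For each integer $r\ge1$ there are constants $c$ and $J_0$ with the following property. Let $B$ be a sign system with $J\ge J_0$. Suppose that $H$ divides $m$, $n\ge m$, and
$$
H^c\le\min\{1/\gamma,\ \gamma^3/\tau,\ m\}. \tag{1}
$$
From $B,m,n,p,\tau$ alone one can, in polynomial time, compute an integer $L\le H^c$ and sample (to exponentially small error) from a distribution $\mathbb Q_B$ on $m\times n$ count matrices. For every solution $x$ there is a prior on TNPMs with $L$ column communities and row labels $s^*=\tilde Bx$ such that:

(a) With probability at least $1-1/n$ the model satisfies (A1) and (A2), and also (A3) if $B$ is rigid.

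(b) The marginal law of $A$ is within total variation distance $n\,(H^cmp\tau)^{(r+1)/2}$ of $\mathbb Q_B$.

To state the main result, fix rational numbers $\alpha,\sigma,\delta>0$ and $\beta\ge0$, and set
$$
n=\lceil m^\alpha\rceil,\qquad p=1/\lceil m^\beta\rceil,\qquad\tau=1/\lceil m^\sigma\rceil,\qquad\gamma=1/\lceil m^\delta\rceil .
$$
Put $\xi=\beta+\sigma$, so that $p\tau\asymp m^{-\xi}$. The *risk* of an estimator is the supremum of $\mathbb E\,M$ over $\mathcal P(m,n,p,\tau,\gamma)$.

**Theorem 4.** For all sufficiently small $\delta$, depending on $\alpha,\beta,\sigma$, the following hold as $m\to\infty$.

(i) If $\xi<\min(1,\alpha)$, the risk of Algorithm 1 tends to $0$.

(ii) If $1<\xi<(1+\alpha)/2$, the risk of the Gram estimator tends to $0$. Moreover, the following are equivalent:

- (a) some randomized polynomial-time estimator has $\limsup\text{risk}<1/2$;
- (b) some randomized polynomial-time estimator has risk tending to $0$;
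- (c) $\mathrm{NP}=\mathrm{RP}$.

(iii) If $\xi>\min\{\alpha,(1+\alpha)/2\}$, the risk of every estimator tends to $1/2$.

These cases cover all exponents except the boundaries. There is a gap exactly when $\alpha>1$. Both $\sigma$ and $\delta$ may be arbitrarily small. They can be replaced by logarithmic factors under the randomized exponential time hypothesis, which rules out randomized algorithms for $N$-variable 3-SAT running in time $2^{o(N)}$.

**Corollary 1.** Assume that hypothesis, and let $1<\beta<(1+\alpha)/2$. There is an integer $C_*$ such that, with $\gamma=1/\lceil(\log m)^{C_*}\rceil$ and $\tau=\gamma^4$, the Gram estimator has risk tending to $0$, while every randomized polynomial-time estimator has $\limsup\text{risk}=1/2$.

*Remark 2.* Condition (A3) cannot be dropped from the statistical assertion in (ii). Apply Theorem 3 to the system with rows $\pm e_1,\dots,\pm e_J$, where $r$ and $J$ are large constants. Every $x\in\{\pm1\}^J$ is a solution, and all the resulting laws are within $o(1)$ of $\mathbb Q_B$. Averaging over $x$ shows that under (A1) and (A2) alone, every estimator has risk at least $(1-J^{-1/2})/2-o(1)$.

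## 5 Conclusion

In unbalanced node popularity models, the density needed to determine the row communities and the density needed to compute them differ by the factor $\sqrt{n/m}$, up to arbitrarily small powers, unless $\mathrm{NP}=\mathrm{RP}$. The lower bound covers spectral methods, convex relaxations, and variational EM with any efficient initialization and polynomially many iterations.

The result is a minimax statement, and the reduction needs a growing number of column communities. It does not assert hardness for fixed $L$, for independently drawn popularities, or under the hypothesis of Proposition 1(b).

---

# Supplementary Materials

## S1 Proofs of the consistency results

We begin with a Poisson form of the matrix Bernstein inequality.

**Lemma S.1.** Let $N_a$ be independent Poisson variables with means $\nu_a$. Let $X_a$ be fixed $d_1\times d_2$ matrices with $\|X_a\|\le h$. Suppose that $\sum_a\nu_aX_aX_a^\top$ and $\sum_a\nu_aX_a^\top X_a$ have norm at most $v$. Then, for $y>0$,
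$$
\mathbb P\Big(\Big\|\sum_a(N_a-\nu_a)X_a\Big\|\ge2\sqrt{vy}+2hy\Big)\le(d_1+d_2)e^{-y}.
$$

*Proof.* For independent symmetric matrices $Z_a$ and $u>0$, Theorem 3.6 of Tropp (2012) gives
$$
\mathbb P\Big(\lambda_{\max}\Big(\sum_aZ_a\Big)\ge t\Big)\le e^{-ut}\operatorname{tr}\exp\Big(\sum_a\log\mathbb Ee^{uZ_a}\Big).
$$
Let $W_a$ be the symmetric dilation of $X_a$ and take $Z_a=(N_a-\nu_a)W_a$. For $u\le1/h$,
$$
\log\mathbb Ee^{uZ_a}=\nu_a(e^{uW_a}-I-uW_a)\preceq\nu_au^2W_a^2.
$$
The probability is therefore at most $(d_1+d_2)e^{-ut+u^2v}$. Take $u=\min\{\sqrt{y/v},1/h\}$. ∎

### S1.1 Proof of Theorem 1

We may assume $\max(m,n)p\ge\log(m+n)$, since the bound is otherwise trivial. Lemma S.1 with $h=1$ and $v=4\max(m,n)p$ gives
$$
\mathbb E\|A-P\|^2\le C\max(m,n)\,p\log(m+n).
$$
The matrix $\hat P-P$ has rank at most $2KL$ and norm at most $2\|A-P\|$. Hence $\|\hat P-P\|_F^2\le8KL\|A-P\|^2$.

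Call row $i$ *good* if $\|\hat P_{i\cdot}-P_{i\cdot}\|\le p\sqrt{\tau n}/25$, and let $b$ be the number of other rows. Then
$$
\frac{\mathbb E\,b}{m}\le\frac{CKL\log(m+n)}{\min(m,n)\,p\tau}. \tag{S.1}
$$

If $z_i=z_{i'}$, the choice $c_l=\theta_{il}/\theta_{i'l}$ gives $D_P(i,i')=0$. If $z_i=k\ne k'=z_{i'}$, then for $j\in\mathcal B_l$ and $c\in[1/4,4]$,
$$
P_{ij}-cP_{i'j}=p\theta_{il}\Big(\lambda_{jk}-\frac{c\,\theta_{i'l}}{\theta_{il}}\lambda_{jk'}\Big),\qquad\frac{c\,\theta_{i'l}}{\theta_{il}}\in[1/16,16].
$$
Summing (A2) over $l$ yields $D_P(i,i')\ge p\sqrt{\tau n}/2$.

For two good rows, the triangle inequality applied to each choice of constants and assignment gives
$$
|D_{\hat P}(i,i')-D_P(i,i')|\le(1+4)\,p\sqrt{\tau n}/25=p\sqrt{\tau n}/5.
$$
The test in Algorithm 1 is therefore correct on all pairs of good rows.

Suppose $b\le m/(4K)$. As long as the pivots are good, each labels all good rows of a new community and no other good rows. At least $m/(4K)$ rows then remain before each draw, so the next pivot fails to be good with probability at most $4Kb/m$. If all pivots are good, then $M\le b/m$.

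It follows that $\mathbb E[M\mid A]\le5K^2b/m$. This bound is trivial when $b>m/(4K)$. Now apply (S.1). ∎

### S1.2 Proof of Proposition 1

(a) Let $\Lambda_l$ be the $|\mathcal B_l|\times2$ matrix with rows $(\lambda_{j1},\lambda_{j2})$, $j\in\mathcal B_l$. The real number $c$ minimizing $\sum_{j\in\mathcal B_l}(\lambda_{j1}-c\lambda_{j2})^2$ is a weighted mean of ratios, so it lies in $[1/4,4]$. By (A2), the minimum is at least $\tau|\mathcal B_l|$. The same holds with the two columns exchanged. Every unit vector in $\mathbb R^2$ has a coordinate whose square is at least $1/2$, so
$$
\Lambda_l^\top\Lambda_l\succeq\tfrac12\tau|\mathcal B_l|\,I.
$$
Consequently there is a vector $y_l$ with
$$
\Lambda_l^\top y_l=\Big(\sum_{j\in\mathcal B_l}\lambda_{j1},\ -\sum_{j\in\mathcal B_l}\lambda_{j2}\Big)^\top,\qquad\|y_l\|^2\le\frac{8|\mathcal B_l|^2}{\tau|\mathcal B_l|/2}=\frac{16|\mathcal B_l|}\tau .
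$$
Concatenate these vectors into $y\in\mathbb R^n$ and put $F=P/p$. Then $Fy/n=d\circ s^*$ and $G=FF^\top/(mn)$. Since $F^\top(G+\mu I)^{-1}F\preceq mnI$,
$$
R(s^*)\le\mu\|y\|^2/n\le16\gamma^3 .
$$

(b) The matrix $\mu(G+\mu I)^{-1}$ dominates the projection onto $\ker G$. Hence $mR(s)\ge\|u-d\circ s\|^2$ for some $u$ in the column space of $P$.

Let $\epsilon_k$ be a majority sign of $s$ on $\mathcal A_k$. Let $S_k$ and $S_k'$ be the rows of $\mathcal A_k$ with signs $\epsilon_k$ and $-\epsilon_k$. On $\mathcal A_k$, the quantity $g_i=u_i-\epsilon_kd_i$ is a linear function of $\theta_i$. The hypothesis, together with $\kappa\le1$ and $d_i\ge1/4$, gives
$$
\sum_{i\in\mathcal A_k}(u_i-d_is_i)^2=\sum_{S_k}g_i^2+\sum_{S_k'}(g_i+2\epsilon_kd_i)^2\ge\kappa\sum_{S_k'}\big[g_i^2+(g_i+2\epsilon_kd_i)^2\big]\ge\frac\kappa8|S_k'| .
$$
If $\epsilon_1\ne\epsilon_2$, then $|S_1'|+|S_2'|\ge mM(s)$. If $\epsilon_1=\epsilon_2$ and $s$ is balanced, this sum is at least $m/4\ge mM(s)/2$. So $R(s)\ge\kappa M(s)/16$ for every balanced $s$, which implies (A3). ∎

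### S1.3 Proof of Theorem 2

The hypothesis implies $np\ge\sqrt{mn}\,p\ge\max(1,\log^2n)$. Put $E_a=2A^{(a)}-P$ for $a=1,2$, and let $\Pi$ be the projection onto the row space of $P$. For a unit vector $u$,
$$
\begin{aligned}
mnp^2\,|u^\top(\hat G-G)u|&=\big|2\langle\Pi(A-P)^\top u,P^\top u\rangle+u^\top E_1E_2^\top u\big|\\
&\le\tfrac12\|P^\top u\|^2+2\|(A-P)\Pi\|_F^2+\|E_1E_2^\top\| .
\end{aligned} \tag{S.2}
$$
We have $\mathbb E\|(A-P)\Pi\|_F^2=\sum_{i,j}P_{ij}\Pi_{jj}\le8mpL$ and $\mathbb E\|\hat d-d\|^2\le4m/(np)$. By Markov's inequality, with probability at least $1-2\gamma$,
$$
\|(A-P)\Pi\|_F^2\le8mpL/\gamma,\qquad\|\hat d-d\|^2/m\le4/(\gamma np)\le\gamma^3 .
$$

Lemma S.1 and scalar Poisson tail bounds show that the following hold with probability at least $1-C/n$:

- $\|E_2\|^2\le Cnp\log n$;
- every entry of $A^{(2)}$ is at most $C\log n$;
- every column sum of $A^{(2)}$ is at most $C(mp+\log n)$.

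Each column of $E_2$ then has squared norm at most $C(mp+\log n)\log n$. Condition on such an $A^{(2)}$ and write
$$
E_1E_2^\top=\sum_{i,j}\big(A^{(1)}_{ij}-P_{ij}/2\big)\,2e_i(E_2)_{\cdot j}^\top .
$$
Since $\|E_2\|_F^2\le m\|E_2\|^2$, Lemma S.1 applies with $v=8mp\|E_2\|^2$ and $h^2=C(mp+\log n)\log n$. Using $mp\le mnp^2$, it gives $\|E_1E_2^\top\|\le C\sqrt{mn}\,p\log^2n$ with probability at least $1-C/n$.

On these events, (S.2) yields
$$
|u^\top(\hat G-G)u|\le\tfrac12u^\top Gu+\frac{16L}{\gamma np}+\frac{C\log^2n}{\sqrt{mn}\,p}\le\tfrac12u^\top(G+\mu I)u .
$$
Let $R^\circ$ be the criterion formed from $G$ and $\hat d$. The last display gives $\frac23R^\circ\le\hat R\le2R^\circ$. Since $\mu(G+\mu I)^{-1}\preceq I$, we also have $|\sqrt{R^\circ}-\sqrt R|\le\gamma^{3/2}$. Therefore, for all $s$,
$$
\hat R(s)\le4R(s)+4\gamma^3,\qquad R(s)\le3\hat R(s)+2\gamma^3 .
$$
Proposition 1(a) now gives $s^*\in\hat{\mathcal S}$. Every $s\in\hat{\mathcal S}$ has $R(s)\le206\gamma^3<\gamma^2$, and under (A3) this forces $M(s)<\gamma$. ∎

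## S2 Proof of Theorem 3

### S2.1 Two lemmas

The first lemma is a multivariate form of the standard comparison of Poisson mixtures by moment matching; see, for example, Wu and Yang (2016). For a random vector $f\in[1-a,1+a]^m$ with $a\le1$, let $\mathbb P_f$ be the corresponding mixture of the laws $\bigotimes_i\mathrm{Poisson}(pf_i)$. Let $\mathcal L_f$ be its density with respect to $\mathbb P_0=\mathrm{Poisson}(p)^{\otimes m}$.

**Lemma S.2.** For independent vectors $f,f'$ of this kind,
$$
\mathbb E_0[\mathcal L_f\mathcal L_{f'}]=\mathbb E\exp\big(p\langle f-\mathbf 1,f'-\mathbf 1\rangle\big). \tag{S.3}
$$
If all their mixed moments of total degree at most $r\ge1$ agree, then $\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le(mpa^2)^{(r+1)/2}$.

*Proof.* For deterministic $f$, the density at a count vector $N$ is $\prod_ie^{-p(f_i-1)}f_i^{N_i}$. The Poisson generating function and averaging give (S.3).

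Put $y=mpa^2$. We may assume $y\le1$. Expanding the exponential in (S.3) gives
$$
\mathbb E_0(\mathcal L_f-\mathcal L_{f'})^2=\sum_{k\ge0}\frac{p^k}{k!}\big\|\mathbb E(f-\mathbf 1)^{\otimes k}-\mathbb E(f'-\mathbf 1)^{\otimes k}\big\|_F^2\le4\sum_{k>r}\frac{y^k}{k!}\le4y^{r+1}.
$$
Total variation is at most half the square root of the left side. ∎

The second lemma is the main construction. It reproduces the low-order moments of a fixed product distribution by a mixture of polynomially many segments, all parallel to a prescribed sign vector $x$. Each segment will become a column community.

The proof starts from the classical linear sample spaces with limited independence (Alon et al., 1986) and corrects their weights. Moment-matching designs with nearly equal weights also appear in statistical query lower bounds (Diakonikolas et al., 2023).

In the rest of this section, constants may depend on $r$. Put $D=3r$ and fix a prime $q\ge2D+1$. For $0<\varepsilon\le1/8$, let
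$$
\Xi=\{\varepsilon u/q:u=0,\dots,q-1\},
$$
and let $Y$ be uniform on $\Xi^J$. Let $L$ be the smallest power of $q$ that is at least $4(qJ)^{2D}$.

**Lemma S.3.** There is $c_0\in(0,1)$ such that the following holds for all large $J$, uniformly in $\varepsilon$. Let $h=c_0\varepsilon J^{-D}$, and let $t$ be uniform on $[-h,h]$. For every $x\in\{\pm1\}^J$ there are points $y^1,\dots,y^L\in\Xi^J$ and probabilities $\rho_l\in[\frac3{4L},\frac5{4L}]$ such that:

(a) For every $k\in\mathbb Z^J$ with $\|k\|_1\le D$,
$$
\sum_l\rho_l\,\mathbb E\,e^{\langle k,\,y^l+tx\rangle}=\mathbb E\,e^{\langle k,Y\rangle}.
$$

(b) For $l\ne l'$, the numbers $x_a(y_a^l-y_a^{l'})$, $a\in[J]$, take at least three distinct values.

*Proof.* **The points.** Identify $[L]$ with a vector space over $\mathbb F_q$, equipped with the standard dot product. We claim that it contains vectors $v_1,\dots,v_J$ with two properties:

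- any $2D$ of them are linearly independent;
- for each $l\ne0$, the values $x_a(l\cdot v_a)$, $a\in[J]$, cover $\mathbb F_q$.

For independent uniform vectors, the first property fails with probability at most $(qJ)^{2D}/L\le1/4$. The second fails with probability at most $Lq(1-1/q)^J=o(1)$. This proves the claim.

Put $y_a^l=(\varepsilon/q)(l\cdot v_a)$, with residues represented in $\{0,\dots,q-1\}$. For $l\ne l'$, the integers $(q/\varepsilon)x_a(y_a^l-y_a^{l'})$ cover all residues modulo $q$. This proves (b).

**The smoothing operator.** Let $\mathcal E$ be the complex span of the $q$ functions $y\mapsto e^{ky}$, for integers $|k|\le(q-1)/2$. For $u\in\Xi$, the function
$$
\varphi_u(y)=e^{-(q-1)(y-u)/2}\prod_{u'\in\Xi\setminus\{u\}}\frac{e^y-e^{u'}}{e^u-e^{u'}}
$$
belongs to $\mathcal E$. It equals $1$ at $u$ and $0$ at the other points of $\Xi$, so these functions form a basis of $\mathcal E$. Each denominator has absolute value at least $\varepsilon/q$. Hence $|\varphi_u|\le C$ and $|\varphi_u'|\le C/\varepsilon$ on $[-\varepsilon,2\varepsilon]$.

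For $I\subseteq[J]$ with $|I|\le D$, let $\mathcal E_I$ be the tensor product of copies of $\mathcal E$ in the coordinates $I$. Give it the norm $\|g\|_\Xi=\max_{\Xi^I}|g|$. Let $\mathcal V$ be the sum of these spaces, viewed as functions on $\mathbb R^J$, and define
$$
(\mathcal Tg)(y)=\mathbb E\,g(y+tx).
$$
Each exponential is an eigenfunction of $\mathcal T$ with positive eigenvalue. Thus $\mathcal T$ is invertible on $\mathcal V$, preserves each $\mathcal E_I$, fixes constants and commutes with complex conjugation.

Expanding $g\in\mathcal E_I$ in products of the $\varphi_u$ and using the derivative bound gives $\|\mathcal Tg-g\|_\Xi\le C_1(h/\varepsilon)\|g\|_\Xi$. If $c_0\le1/(2C_1)$, the Neumann series yields
$$
\|\mathcal T^{-1}g-g\|_\Xi\le2C_1(h/\varepsilon)\|g\|_\Xi,\qquad g\in\mathcal E_I. \tag{S.4}
$$

**The weights.** For $b\in\mathbb F_q$, let $\psi_b\in\mathcal E$ interpolate the values $\psi_b(\varepsilon u/q)=e^{2\pi\mathrm ibu/q}$. These functions form a basis of $\mathcal E$, and $\psi_0=1$.

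Let $\mathcal N$ be the set of $\nu\in\mathbb F_q^J$ with at most $D$ nonzero coordinates, so $|\mathcal N|\le(qJ)^D$. The functions $\chi_\nu(y)=\prod_a\psi_{\nu_a}(y_a)$, $\nu\in\mathcal N$, span $\mathcal V$. Linear independence of any $2D$ of the $v_a$ gives
$$
\frac1L\sum_l\chi_\nu(y^l)\overline{\chi_{\nu'}(y^l)}=\mathbb 1\{\nu=\nu'\},\qquad\nu,\nu'\in\mathcal N. \tag{S.5}
$$
Define
$$
\zeta_\nu=\mathbb E\,(\mathcal T^{-1}\chi_\nu)(Y),\qquad\rho_l=\frac1L\sum_{\nu\in\mathcal N}\zeta_\nu\,\overline{\chi_\nu(y^l)} .
$$
The terms for $\nu$ and $-\nu$ are conjugate, so $\rho_l$ is real. We have $\zeta_0=1$. For $\nu\ne0$ we have $\mathbb E\chi_\nu(Y)=0$, so (S.4) gives $|\zeta_\nu|\le2C_1h/\varepsilon$. Therefore
$$
|L\rho_l-1|\le2C_1c_0q^D\le1/4
$$
when $c_0$ is small enough.

By (S.5), the identity $\sum_l\rho_lg(y^l)=\mathbb E(\mathcal T^{-1}g)(Y)$ holds for every $g=\chi_\nu$, and hence for every $g\in\mathcal V$. Taking $g=1$ shows that the weights sum to one. Taking $g=\mathcal Te^{\langle k,\cdot\rangle}$ proves (a). ∎

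### S2.2 Completion of the proof

Put $\varepsilon^2=\tau H^{c_1}$. Since $J\le H$, we can fix an integer $c_1=c_1(r)$ so large that
$$
\frac{\varepsilon^2}{64q^2H}\ge\tau,\qquad\frac{h^2}{(96L)^2}\ge\tau. \tag{S.6}
$$
Next choose $c$ so large that $L\le H^c$, that $64H^{c_1}\le H^c$, and that (1) implies
$$
256\varepsilon^4\le\mu,\qquad16\varepsilon\le\gamma,\qquad20\gamma\sqrt H\le1,\qquad L^4\le n. \tag{S.7}
$$
Write $b_i$ for row $i$ of $\tilde B$.

**The simulated network.** Under $\mathbb Q_B$, the columns are independent. For column $j$, draw $Y_j$ uniformly from $\Xi^J$, and then draw independently
$$
A_{ij}\sim\mathrm{Poisson}\big(pe^{\langle b_i,Y_j\rangle}\big).
$$
This uses no solution of $B$. The means are bounded and can be computed to polynomially many bits, so sampling to exponentially small error takes polynomial time.

**The node popularity model.** Apply Lemma S.3 to a solution $x$. Draw independently $w_j\sim\rho$ and $t_j$ uniform on $[-h,h]$. Set
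$$
s^*=\tilde Bx,\qquad\theta_{il}=e^{\langle b_i,y^l\rangle},\qquad(\lambda_{j1},\lambda_{j2})=(e^{t_j},e^{-t_j}).
$$
All popularities lie in $[1/2,2]$, and
$$
F_{ij}:=P_{ij}/p=e^{\langle b_i,y^{w_j}\rangle+t_js_i^*}=e^{\langle b_i,\ y^{w_j}+t_jx\rangle}. \tag{S.8}
$$

**Part (b).** In both constructions the exponents have absolute value at most $4\varepsilon$, so the normalized means lie within $8\varepsilon$ of $1$. A monomial of degree at most $r$ in the normalized means of one column has the form $e^{\langle k,\cdot\rangle}$ with $\|k\|_1\le3r$. By Lemma S.3(a), its expectation is the same in the two constructions.

The columns are independent under both laws. Lemma S.2 therefore bounds the total variation distance by
$$
n(64mp\varepsilon^2)^{(r+1)/2}\le n(H^cmp\tau)^{(r+1)/2}.
$$

**Condition (A1).** The rows of $B$ occur in opposite pairs, so both row communities have size $m/2$.

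Divide $[-h,h]$ into $6L$ intervals of length $h/(3L)$. Consider the event that, for every $l$, we have $|\mathcal B_l|\ge n/(2L)$ and each interval contains $t_j$ for at least $|\mathcal B_l|/(12L)$ indices $j\in\mathcal B_l$. By Chernoff's inequality it fails with probability at most $CL^2e^{-n/(CL^2)}$. This is at most $1/n$ when $J_0$ is large, because $n\ge L^4$. We work on this event from now on.

**Condition (A2) for $\theta$.** For every $a$, community 1 contains at least $m/H$ rows with $b_i=x_ae_a$, and community 2 contains as many with $b_i=-x_ae_a$.

Fix a community and $l\ne l'$. By Lemma S.3(b), the ratio $\theta_{il}/\theta_{il'}$ takes three values on these rows that are at least $\varepsilon/(2q)$ apart. Given any two constants, one of the three values is at distance at least $\varepsilon/(4q)$ from both. Since $\theta_{il'}\ge1/2$, the first sum in (A2) is at least $(m/H)\,\varepsilon^2/(64q^2)$. By (S.6) this is at least $\tau m$.

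**Condition (A2) for $\lambda$.** Fix $L$ constants in $[1/16,16]$. For each such constant $c'$, the point $\frac12\log c'$ is at distance less than $h/(3L)$ from at most three of the intervals. At least $3L$ intervals remain, and together they contain at least a quarter of the indices in $\mathcal B_l$.

For each of these indices and each of the constants,
$$
|\lambda_{j1}-c'\lambda_{j2}|\ge\tfrac12|e^{2t_j}-c'|\ge\tfrac1{32}|2t_j-\log c'|\ge\frac h{48L}.
$$
The second sum in (A2) is thus at least $|\mathcal B_l|h^2/(96L)^2\ge\tau|\mathcal B_l|$. The other ordering of $k_1,k_2$ is symmetric.

**Condition (A3).** Suppose that $B$ is rigid. Let $\mathcal U\subseteq\mathbb R^m$ be the span of $\mathbf 1$ and the columns of $\tilde B$. By (S.8) and the inequality $|e^y-1-y|\le y^2$ for $|y|\le1$, each column of $F$ is entrywise within $16\varepsilon^2$ of a vector in $\mathcal U$. Hence $v^\top Gv\le256\varepsilon^4\le\mu$ for every unit vector $v\perp\mathcal U$. For such $v$, Cauchy–Schwarz gives
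$$
\langle v,d\circ s\rangle^2\le v^\top(G+\mu I)v\cdot(d\circ s)^\top(G+\mu I)^{-1}(d\circ s)\le2mR(s).
$$

Let $s$ be balanced with $R(s)<\gamma^2$. Since $\|d-\mathbf 1\|_\infty\le8\varepsilon\le\gamma/2$, there is a vector
$$
u=\bar u\mathbf 1+\tilde By\qquad\text{with}\qquad\|s-u\|\le2\gamma\sqrt m .
$$
Every value of $u$ occurs at least $m/H$ times. Each $u_i$ is therefore within $2\gamma\sqrt H\le1/10$ of $\operatorname{sign}u_i$.

Averaging the values at the rows $e_1$ and $-e_1$ shows that $\bar u$ is within $1/10$ of $\{-1,0,1\}$. The columns of $\tilde B$ sum to zero, so $\bar u$ is also the mean of $u$. As $s$ is balanced, $|\bar u|\le1/2+2\gamma\le3/5$. It follows that $|\bar u|\le1/10$.

The rows $e_a$ now show that $\|y-x'\|_\infty\le1/5$ for some $x'\in\{\pm1\}^J$. For every $i$, the integer $\langle b_i,x'\rangle$ is within $\frac35+\frac1{10}+\frac1{10}<1$ of $\operatorname{sign}u_i$, and so equals it. Thus $x'$ is a solution, and rigidity gives $\operatorname{sign}u=\pm s^*$.

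Each disagreement between $s$ and $\operatorname{sign}u$ contributes at least $1$ to $\|s-u\|^2$. Hence $M(s)\le4\gamma^2<\gamma$, which proves (A3). ∎

## S3 Proofs of Theorem 4 and Corollary 1

We use two published results.

- **Isolation** (Valiant and Vazirani, 1986). A randomized polynomial-time map sends unsatisfiable formulas to unsatisfiable ones. It sends a satisfiable formula to one with exactly one satisfying assignment with at least inverse polynomial probability.
- **List decoding** (Goldreich and Levin, 1989). Given $\eta>0$ and oracle access to $g:\mathbb F_2^N\to\{\pm1\}$, a randomized algorithm running in time $\mathrm{poly}(N,1/\eta)$ outputs a list of vectors. With probability at least $1/2$, the list contains every $\omega$ with $\mathbb E_u[g(u)(-1)^{u\cdot\omega}]\ge\eta$, where $u$ is uniform.

To exclude even a small advantage over guessing, we make most labels encode parities of the witness. Error-correcting encodings of witnesses are used in a similar way by Kumar and Sivakumar (1999) and Blanc et al. (2025).

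**Lemma S.4.** Fix $T\ge2$. From a Boolean circuit $\Phi$ with $N$ inputs and vectors $u_1,\dots,u_T\in\mathbb F_2^N$, one can construct in polynomial time a sign system $B$, together with $T$ disjoint groups of rows of equal size and signs $\epsilon_i$ for the grouped rows. They have the following properties.

(a) The dimensions, groups and signs do not depend on $u_1,\dots,u_T$. The groups contain all but a fraction $1/(2T+1)$ of the rows.

(b) If $\Phi$ has a unique satisfying input $\omega$, then $B$ is rigid. For rows $i$ and $i'$ in groups $t$ and $t'$, its solutions satisfy
$$
\epsilon_i\epsilon_{i'}(Bx)_i(Bx)_{i'}=(-1)^{(u_t+u_{t'})\cdot\omega}.
$$

*Proof.* Append to $\Phi$ subcircuits computing the inner products of its input with $u_1,\dots,u_T$. The bits of $u_t$ enter as constants, so the size and layout do not depend on them. Write the whole circuit using AND gates whose inputs may be negated.

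Introduce one variable for each input and each gate, and a reference variable with index $0$. A literal is represented by a signed unit vector, with $e_0$ representing the constant true. Include the following rows:

- all unit vectors;
- for each gate $g=\ell\wedge\ell'$, the rows $\ell+\ell'-e_g$, $\ \ell-e_0-e_g$ and $\ell'-e_0-e_g$;
- the row $2\ell-e_0$, where $\ell$ is the output literal of $\Phi$;
- the negatives of all these rows.

After a global sign change, a solution has $x_0=1$. Read $+1$ as true. If both inputs of a gate are true, its first row forces $x_g=1$. If one input is false, the corresponding second or third row forces $x_g=-1$. In each case, the forced value makes all three rows equal to $\pm1$. The output row requires $\Phi$ to accept. So solutions with $x_0=1$ correspond bijectively to satisfying inputs.

Let $H_0$ be the number of rows so far, and let $\ell_t$ be the literal carrying the $t$th inner product. Add as group $t$ a further $H_0$ copies of $\ell_t$, with $\epsilon_i=1$, and $H_0$ copies of $-\ell_t$, with $\epsilon_i=-1$. These rows impose no new constraint, and (a) and (b) follow. ∎

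### S3.1 Parts (i) and (ii) of Theorem 4

Part (i) follows from Theorem 1 when $\delta<\min(1,\alpha)-\xi$.

In part (ii) we have $\alpha>1$. Take $\delta$ with $5\delta<(1+\alpha)/2-\xi$ and $3\delta<\sigma$. Theorem 2 shows that the risk of the Gram estimator tends to $0$.

If $\mathrm{NP}=\mathrm{RP}$, self-reduction and amplification solve every NP search problem in randomized polynomial time with vanishing failure probability. Hence (c) implies (b). Clearly (b) implies (a). It remains to show that (a) implies (c).

Suppose that a polynomial-time estimator $\hat s$ has risk at most $1/2-\eta$ for all large $m$, where $\eta>0$. We stop it at its time bound on every input. Fix
$$
T=\lceil2/\eta^2\rceil\qquad\text{and an integer }r\text{ with}\qquad(r+1)(\xi-1)>4\alpha,
$$
and let $c=c(r)$ be as in Theorem 3.

**Choice of the network size.** Let $\Phi$ be a large circuit with a unique satisfying input $\omega$, and let $H$ be the number of rows in Lemma S.4. Put $m=H^{c'}$, where the integer constant $c'$ is so large that (1) holds and $H^c\le m^{(\xi-1)/2}$. This is possible because $3\delta<\sigma$. The network has size polynomial in that of $\Phi$. The distance in Theorem 3(b) is at most
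$$
n\,m^{-(\xi-1)(r+1)/4}=o(1).
$$

For any $u_1,\dots,u_T$, construct $B$ and run the estimator on a sample from $\mathbb Q_B$, supplying the value of $L$ from Theorem 3. By that theorem, its expected loss relative to $s^*=\tilde Bx$ is at most $1/2-\eta+o(1)$, uniformly in the $u_t$. Jensen's inequality gives
$$
\frac1{m^2}\sum_{i,i'}\mathbb E\,[\hat s_i\hat s_{i'}s_i^*s_{i'}^*]=\mathbb E\Big(\frac{\langle\hat s,s^*\rangle}m\Big)^2\ge(2\eta-o(1))^2\ge3\eta^2. \tag{S.9}
$$
The rows of $\tilde B$ inherit the groups and signs of Lemma S.4. At most a fraction $2/T\le\eta^2$ of the pairs $(i,i')$ fail to lie in two different groups. The average in (S.9) over pairs in different groups is therefore at least $2\eta^2$.

**A predictor for parities of $\omega$.** Given $u\in\mathbb F_2^N$, proceed as follows.

1. Choose a uniform pair $(i,i')$ lying in different groups $t\ne t'$.
2. Choose $u_1,\dots,u_T$ uniformly subject to $u_t+u_{t'}=u$.
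3. Construct $B$, sample $A\sim\mathbb Q_B$ and compute $\hat s$.
4. Return $g(u)=\epsilon_i\epsilon_{i'}\hat s_i\hat s_{i'}$.

If $u$ is uniform, then $(u_1,\dots,u_T)$ is uniform and independent of $(i,i')$. Lemma S.4(b) thus gives
$$
\mathbb E\,[g(u)(-1)^{u\cdot\omega}]\ge2\eta^2,
$$
where the expectation includes the random bits of the predictor.

Draw these bits once and fix them. With probability at least $\eta^2$, the resulting deterministic function has correlation at least $\eta^2$ with $(-1)^{u\cdot\omega}$. Apply list decoding and test each candidate in $\Phi$. This finds $\omega$ in polynomial time with probability at least $\eta^2/2$.

The procedure never accepts an unsatisfiable circuit. Isolation and repetition therefore place SAT in RP. ∎

### S3.2 Part (iii) of Theorem 4

This part uses a two-block submodel of the kind studied by Florescu and Perkins (2016). Take $L=1$, $\theta\equiv1$ and $(\lambda_{j1},\lambda_{j2})=(1+t_j,1-t_j)$. Let the $t_j$ be independent and uniform on $\{\pm\sqrt{2\tau}\}$, and let $s^*$ be uniform on $\{\pm1\}^m$.

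With probability tending to one, (A1) holds and each sign of $t_j$ occurs at least $n/4$ times. On this event, for every $c>0$,
$$
\frac1n\sum_j(\lambda_{j1}-c\lambda_{j2})^2\ge\tfrac12\big[(1-c)^2+2\tau(1+c)^2\big]\ge\tau,
$$
and likewise with the two columns exchanged. The first half of (A2) is vacuous, so (A2) holds. Proposition 1(b) with $\kappa=1/2$ gives (A3) for large $m$. The model therefore belongs to the class with probability tending to one.

Given $s^*$, the columns are independent Poisson mixtures with normalized mean $f=\mathbf 1+t_js^*$. By Jensen's inequality and (S.3),
$$
\mathrm{KL}(\mathbb P_f\,\|\,\mathbb P_0)\le\log\mathbb E_0\mathcal L_f^2=\log\cosh(2mp\tau).
$$
Hence the mutual information satisfies
$$
I(s^*;A)\le n\log\cosh(2mp\tau)\le2m\min\{np\tau,\ mnp^2\tau^2\}=o(m).
$$

Fix $\eta>0$. If $\hat s$ were independent of $s^*$, Hoeffding's inequality would bound the probability of $M(\hat s)\le1/2-\eta$ by $2e^{-2\eta^2m}$. The data processing inequality for this event gives, for every estimator,
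$$
\mathbb P\big(M(\hat s)\le\tfrac12-\eta\big)\le\frac{I(s^*;A)+\log2}{2\eta^2m-\log2}\longrightarrow0 .
$$
Since $\eta$ is arbitrary and $M\le1/2$, the risk tends to $1/2$. ∎

### S3.3 Proof of Corollary 1

Theorem 2 gives the first assertion for every $C_*$. For the second, choose $r$ with $(r+1)(\beta-1)>2\alpha$ and let $c=c(r)$.

Start from a 3-SAT formula with $N$ variables. After isolation, Lemma S.4 gives $H\le N^{C_2}$ for an absolute constant $C_2$, once $N$ is large in terms of $T$. Put $m=H\,2^{\lceil\sqrt N\rceil}$ and take an integer $C_*\ge4cC_2$.

For large $N$ we have $1/\gamma=\gamma^3/\tau\ge H^c$ and $m\ge H^c$, so (1) holds. Also $H^c\tau\le1$, so the distance in Theorem 3(b) is at most $n(mp)^{(r+1)/2}=o(1)$.

If a polynomial-time estimator had $\limsup\text{risk}<1/2$, the argument of Section S3.1 would decide the formula in randomized time $\mathrm{poly}(m)=2^{O(\sqrt N)}$. This contradicts the hypothesis. ∎
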